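# A short proof of the worst case bound for steepest descent with Chebyshev steps on quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a quadratic function whose Hessian eigenvalues lie in a known interval $[a,b]$, $0<a<b$, and let $C=b/a$. Gonzaga gave an explicit number of steepest descent steps, of order $\sqrt C\log(2/\varepsilon)$, that reduce each eigencomponent of the error by a factor $\varepsilon\in(0,1)$ in exact arithmetic. We prove this theorem, with the same step lengths and iteration count, from the roots of $X^{2k}+1$ and the triangle inequality. No property of Chebyshev polynomials is quoted or derived on the way. The theorem and the factorization are both classical, and our contribution is a shorter path from one to the other.

**Mathematics Subject Classification** 90C30 (main) · 65K05 · 65F10

## 1 Introduction

We consider the problem

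$$
(P)\qquad \underset{z\in\mathbb R^n}{\text{minimize}}\quad f(z)=c^Tz+\tfrac12 z^THz,
$$

where $H$ is symmetric, with eigenvalues $0<\mu_1\le\dots\le\mu_n$ and corresponding orthonormal eigenvectors $M_1,\dots,M_n$. The minimizer is denoted by $z^*$. From a point $z^0$, steepest descent with step lengths $\lambda_j$ computes

$$
z^{j+1}=z^j-\lambda_j\nabla f(z^j). \tag{1}
$$

We assume exact arithmetic. For a precision $\varepsilon\in(0,1)$, Gonzaga [8] considers four stopping rules:

- (i) $f(z)-f(z^*)\le\varepsilon^2\,(f(z^0)-f(z^*))$.
- (ii) $\|z-z^*\|\le\varepsilon\|z^0-z^*\|$.
- (iii) $\|\nabla f(z)\|\le\varepsilon\|\nabla f(z^0)\|$.
- (iv) $|M_m^T(z-z^*)|\le\varepsilon\,|M_m^T(z^0-z^*)|$ for $m=1,\dots,n$.

Rule (iv) implies the other three. Indeed, with $e_m=M_m^T(z-z^*)$,

$$
f(z)-f(z^*)=\tfrac12\sum_m\mu_me_m^2,\qquad \|z-z^*\|^2=\sum_m e_m^2,\qquad \|\nabla f(z)\|^2=\sum_m\mu_m^2e_m^2 .
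$$

### 1.1 Complexity results

Suppose that the eigenvalues lie in $[a,b]$, with $0<a<b$, and put $C=b/a$. The main theorem of [8] states that

$$
k(C,\varepsilon)=\left\lceil\frac{\cosh^{-1}(1/\varepsilon)}{\cosh^{-1}\!\left(1+\frac{2}{C-1}\right)}\right\rceil \tag{2}
$$

explicit steps, taken in any order and from any initial point, achieve rule (iv).

These step lengths and their convergence rate go back to Young [10]; see also Flanders and Shortley [7]. Modern accounts are given by Agarwal, Goel and Zhang [1, Theorem 3] and by Altschuler and Parrilo [2, Sect. 2]. The same estimate is derived for the Chebyshev method with momentum in [4, Sect. 2.3]. Like [8], these accounts introduce the Chebyshev polynomial $T_k$ and rely on its properties.

We instead multiply the factors produced by the algorithm directly. The identity that does this is due to Cotes [3], and Euler [5, §2] used it to write cosines of multiple angles as products. Our substitution is a homogeneous form of the Joukowski parametrization, familiar from the study of $T_k$ [9, Sect. 6.11]. Iteration parameters obtained from equally spaced points on a circle also appear in [6].

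Section 2 proves the identity and Sect. 3 proves the theorem. Section 4 checks that the extension in [8] to unknown eigenvalue bounds also follows. Section 5 compares the proof with the classical one.

## 2 Tools

Only one fact is needed. Given an integer $k\ge1$, let

$$
\theta_j=\frac{2j+1}{2k}\,\pi,\qquad j=0,\dots,k-1 .
$$

**Lemma 1** (Cotes) *For complex numbers $x$ and $y\ne0$,*

$$
\prod_{j=0}^{k-1}\left(x^2+y^2+2xy\cos\theta_j\right)=x^{2k}+y^{2k}.
$$

*Proof* The $2k$ numbers $-e^{\pm i\theta_j}$ are distinct, and each is a root of $X^{2k}+1$. Hence

$$
X^{2k}+1=\prod_{j=0}^{k-1}(X+e^{i\theta_j})(X+e^{-i\theta_j})=\prod_{j=0}^{k-1}(X^2+1+2X\cos\theta_j).
$$

Put $X=x/y$ and multiply by $y^{2k}$. □

## 3 A one-dimensional problem

Fix $0<a<b$ and $k\ge 1$. The step lengths are $\lambda_j=1/w_j$, where

$$
w_j=\frac{b+a}{2}+\frac{b-a}{2}\cos\theta_j\in[a,b],\qquad j=0,\dots,k-1. \tag{3}
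$$

Since $\nabla f(z)=H(z-z^*)$, a step of length $\lambda$ multiplies $M_m^T(z-z^*)$ by $1-\lambda\mu_m$. Whatever the order of the steps,

$$
M_m^T(z^k-z^*)=p(\mu_m)\,M_m^T(z^0-z^*),\qquad p(w)=\prod_{j=0}^{k-1}\frac{w_j-w}{w_j}. \tag{4}
$$

It remains to bound $|p|$ on $[a,b]$.

**Evaluation of the product.** For $w\le b$ set

$$
x=\sqrt{b-w}+\sqrt{a-w},\qquad y=\sqrt{b-w}-\sqrt{a-w},
$$

where $\sqrt{a-w}=i\sqrt{w-a}$ if $w>a$. Then $x^2+y^2=2(b+a)-4w$ and $xy=b-a$, so that

$$
4(w_j-w)=x^2+y^2+2xy\cos\theta_j .
$$

Lemma 1 now gives

$$
4^k\prod_{j=0}^{k-1}(w_j-w)=x^{2k}+y^{2k}. \tag{5}
$$

At $w=0$, the numbers $x,y$ are $\alpha=\sqrt b+\sqrt a$ and $\beta=\sqrt b-\sqrt a$. For $w\in[a,b]$ they are complex conjugates, so $|x|^2=|y|^2=b-a=\alpha\beta$. Divide (5) by its value at $w=0$ and use the triangle inequality:

$$
|p(w)|=\frac{|x^{2k}+y^{2k}|}{\alpha^{2k}+\beta^{2k}}\le\frac{2(\alpha\beta)^k}{\alpha^{2k}+\beta^{2k}}=\frac1{\cosh(kt)}\qquad\text{for } w\in[a,b], \tag{6}
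$$

where $t=\log(\alpha/\beta)>0$. This yields Theorem 1 of [8].

**Theorem 1** *Let the eigenvalues of $H$ lie in $[a,b]$, where $0<a<b$. Let $C=b/a$, $\varepsilon\in(0,1)$, and $k=k(C,\varepsilon)$ as in (2). Apply (1) from any $z^0$, using the $k$ step lengths $1/w_j$ given by (3) in any order. Then $z^k$ satisfies all four stopping rules.*

*Proof* We have

$$
\cosh t=\frac{\alpha^2+\beta^2}{2\alpha\beta}=\frac{b+a}{b-a}=1+\frac2{C-1}.
$$

Thus (2) gives $kt\ge\cosh^{-1}(1/\varepsilon)$. By (6), $|p(\mu_m)|\le\varepsilon$ for every $m$. By (4), rule (iv) holds, and the other rules follow. □

Nothing is lost in (6), since equality holds at $w=a$, where $x=y$. In the excluded case $a=b$, formula (2) is undefined, and a single step of length $1/a$ reaches $z^*$.

**The square root bound.** The dependence on $\sqrt C$ is already visible in $\alpha/\beta$.

**Corollary 1** *For all $C>1$ and $\varepsilon\in(0,1)$,*

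$$
k(C,\varepsilon)\le\left\lceil\frac{\sqrt C}{2}\log\frac2\varepsilon\right\rceil .
$$

*Proof* With $s=1/\sqrt C$, the denominator in (2) is

$$
t=\log\frac{1+s}{1-s}=2\left(s+\frac{s^3}3+\cdots\right)\ge 2s .
$$

The numerator is at most $\log(2/\varepsilon)$, because $\cosh v\ge e^v/2$. □

This estimate of the logarithm is standard; see [4, Corollary 2.2]. It replaces Lemma 1 of [8] and removes the extra factor, greater than one, in Corollary 1 of that paper.

## 4 The case of unknown eigenvalue bounds

This section is not needed for Theorem 1. The scheme and the idea of its analysis are those of [8, Sect. 4], with the inner precision changed from $\varepsilon/2$ to $\varepsilon/\sqrt2$.

Let $g^0=\nabla f(z^0)\neq0$. For $g\ne0$, write $\rho(g)=g^THg/g^Tg$, which belongs to $[\mu_1,\mu_n]$.

**Algorithm.** Set $a=\rho(g^0)/2$ and $b=2\rho(g^0)$, and repeat the following round.

1. Starting at $z^0$, take the steps (3) with $k=k(b/a,\varepsilon/\sqrt2)$. Let $g$ be the gradient at the final point.
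2. If $\|g\|\le\varepsilon\|g^0\|$, stop.
3. If $\rho(g)>b/2$, replace $b$ by $4b$. Otherwise replace $a$ by $a/4$.

**Lemma 2** *Let $\varepsilon\in(0,1)$ and $\kappa=\mu_n/\mu_1$. The algorithm achieves rule (iii) after fewer than $6\sqrt\kappa\,\log(8/\varepsilon)$ steepest descent steps in total.*

*Proof* We claim that $b<8\mu_n$ and $a>\mu_1/4$ throughout. Both inequalities hold initially. The first persists because $b$ is increased only when $b<2\rho(g)\le2\mu_n$.

For the second, suppose that a round with $a\le\mu_1$ does not stop. By (4), $M_m^Tg=p(\mu_m)M_m^Tg^0$. By (6) and the choice of $k$,

$$
\sum_{\mu_m\le b}(M_m^Tg)^2\le\frac{\varepsilon^2}2\|g^0\|^2<\frac12\|g\|^2 .
$$

The eigenvalues above $b$ therefore carry more than half of $\|g\|^2$, so $\rho(g)>b/2$. Hence $a$ is decreased only when $a>\mu_1$, which proves the claim.

In round $r$ we have $4^r=b/a<32\kappa$. So there is a last round $R$, and $2^R<\sqrt{32\kappa}$. By Corollary 1, the number of steps in round $r$ is at most

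$$
2^{r-1}\log(2\sqrt2/\varepsilon)+1\le2^{r-1}\log(8/\varepsilon),
$$

where we used $2\sqrt2\,e<8$. The sum over $r=1,\dots,R$ is less than $2^R\log(8/\varepsilon)<6\sqrt\kappa\log(8/\varepsilon)$. □

This implies the bound $12\sqrt\kappa\log(4/\varepsilon)$ of [8]. As there, the evaluations of $\rho$ are not counted as steps.

## 5 Comparison with the classical proof

The shortest earlier argument known to us is the one in [1, 2, 4]. After the reduction (4), a self-contained version of it has five parts:

1. Construct $T_k$, by a recurrence or a binomial expansion, as a polynomial of degree $k$.
2. Establish its closed forms inside and outside $[-1,1]$.
3. Find its zeros, map them to $[a,b]$, and identify $p$ with a multiple of the shifted $T_k$.
4. Evaluate $T_k$ at the image of the origin.
5. Compute an inverse hyperbolic cosine to bring out $\sqrt C$.

In the present proof, parts 1 and 2 disappear. We start from the product, so no auxiliary function has to be shown to be a polynomial. Part 3 is replaced by the factorization of $X^{2k}+1$. Parts 4 and 5 become the case $w=0$ of (5), in which $\sqrt a$ and $\sqrt b$ are already present.

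The two arguments concern the same polynomial: the right side of (5) equals

$$
2(b-a)^k\,T_k\!\left(\frac{b+a-2w}{b-a}\right).
$$

We therefore claim neither a new identity nor a new mechanism of acceleration. The classical proof is also brief when the properties of $T_k$ are taken for granted. The saving is in what must be proved, since Lemma 1 and (4)–(6) contain the whole argument.
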